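# Optimal Robust Estimation under Verifiable Assumptions for an Inverse Problem in Multiview Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of camera locations and scene points from images taken with known orientations, when the measurements contain bounded noise and adversarial outliers. Dalalyan and Keriven bounded the error of a linear program for this problem by a multiple of the noise level $\sigma$. Their assumptions depend on the unknown scene, and they asked for verifiable ones. We show that their program, once the depths are normalized differently, obeys a much stronger bound under a condition on singular values computed from the data. A constant fraction $\epsilon$ of the measurements of every camera and every point may be corrupted. For uniform noise the root mean square error is $O(\sigma(\epsilon+1/d))$, where $d$ is the smallest number of measurements of a camera or point. The bound has no logarithmic factor, and it is minimax optimal when the average number of measurements is comparable to $d$. A second polynomial-time procedure attains the same rate under a weaker spectral condition.

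**Keywords** Structure from motion · Robust estimation · Minimax rate · Linear programming

## 1 Introduction

This paper deals with the structure from motion problem for calibrated cameras of known orientation. One observes the images of $n$ scene points in $m$ cameras and wishes to locate both the points and the cameras. Every measurement carries a small error, and some are entirely wrong because features have been mismatched.

Bounding a reprojection error is a convex constraint on the unknowns [10], and outliers can be detected by penalizing the violations of these constraints [11, 14]. Dalalyan and Keriven [4] derived a linear program (LP) of this kind from a model with noise uniform on $[-\sigma,\sigma]$. Their main result [4, Theorems 2 and 3] bounds its error under an assumption of restricted isometry type.

Three questions remain after that work. First, the assumption involves the true scene, and finding a verifiable substitute is posed as an open problem in [4, Section 8]. Second, the assumption allows few gross outliers: we show below that it fails once their number exceeds a multiple of the length of a single track, however large the data set. Third, the bound stays of order $\sigma$ per unknown as views are added, so it does not establish consistency.

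Our aim is to settle these questions. We keep the cost function of [4], but fix the mean depth instead of the smallest depth. Suppose that a camera or point $v$ takes part in $d_v$ measurements, of which $s_v\le\epsilon d_v$ are outliers. Under a spectral condition that can be checked on the data, we prove
$$
\sum_v d_v\,|\hat\theta_v-\theta_v^*|^2\ \lesssim\ \sigma^2\sum_v\frac{(1+s_v)^2}{d_v}.
$$
The corresponding bound of [4] has $\sigma^2\sum_v d_v$ on the right. Thus, in mean square, node $v$ is located to within $\sigma(1+s_v)/d_v$ instead of $\sigma$. We also prove a minimax lower bound.

Section 2 fixes the notation, and Section 3 presents the model and the estimators. The results are stated in Section 4 and compared with the literature in Section 5. Section 6 concludes, and Section 7 contains the proofs.

## 2 Translation estimation and triangulation

Let $V$ be the set of $m\ge2$ cameras and $n\ge2$ scene points, which we call *nodes*. The unknown is $\theta=(\theta_v)_{v\in V}$, where $\theta_v\in\mathbb R^3$ is the position of node $v$. Camera $i$ has a known rotation $\mathbf R_i$, and image coordinates are in units of the focal length.

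If camera $i$ sees point $j$, it provides two scalar *measurements* $p=(i,j,\ell)$, $\ell=1,2$. The corresponding depth and image coordinate are
$$
\mathbf c_p^\top\theta=\mathbf e_3^\top\mathbf R_i(\theta_j-\theta_i),\qquad
x_p(\theta)=\frac{\mathbf e_\ell^\top\mathbf R_i(\theta_j-\theta_i)}{\mathbf c_p^\top\theta}.
$$
We regard the $N$ measurements as the edges of a bipartite multigraph on $V$, the *visibility graph*. We write $p\ni v$ if $v$ is an endpoint of $p$. Let $d_v>0$ be the degree of $v$, and put
$$
d_{\min}=\min_v d_v,\qquad \bar d=\frac{2N}{m+n},\qquad \Gamma=\sum_v\frac1{d_v}.
$$
Errors are measured in the norm
$$
\|g\|_d=\Big(\sum_v d_v|g_v|^2\Big)^{1/2},
$$
where $|\cdot|$ is the Euclidean norm of $\mathbb R^3$. The *root mean square (RMS) error* is $\|\hat\theta-\theta^*\|_d/\sqrt{2N}$. For $y\in\mathbb R^N$ and a set $T$ of measurements, $y_T$ is the restriction of $y$ to $T$.

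The images do not change when the whole configuration is translated or dilated. We remove this ambiguity by placing the true configuration $\theta^*$ in
$$
\Theta=\Big\{\theta:\ \sum_v d_v\theta_v=0,\quad \sum_p\mathbf c_p^\top\theta=N\Big\}.
$$
The unit of length is therefore the mean depth. Throughout, $0<\mathbf c_p^\top\theta^*\le Z$ for all $p$.

## 3 Robust estimation by convex programming

### 3.1 The statistical model

Let $0\le\sigma\le1/2$ and $x_p^*=x_p(\theta^*)$. We observe
$$
x_p=x_p^*+\xi_p+o_p,\qquad |\xi_p|\le\sigma .
$$
Each image is the square $[-1,1]^2$, and we assume $|x_p^*|\le1-\sigma$ and $|x_p|\le1$. The set of outliers is $O=\{p:o_p\ne0\}$, and $s_v$ is the number of outliers at $v$. The vector $o$ may be chosen by an adversary who knows $\theta^*$ and $\xi$.

Let $\mathcal T_\epsilon$ be the family of sets of measurements that contain at most $\epsilon d_v$ measurements at each node $v$. Our sparsity condition is $O\in\mathcal T_\epsilon$. Some local restriction is unavoidable, since a node with half of its measurements corrupted cannot be located.

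Let $\mathbf C$ be the matrix with rows $\mathbf c_p^\top$. Let $\mathbf A$ be the observed matrix with rows defined by
$$
\mathbf a_p^\top\theta=(x_p\mathbf e_3-\mathbf e_\ell)^\top\mathbf R_i(\theta_j-\theta_i).
$$
With $\omega^*=\operatorname{diag}(\mathbf C\theta^*)\,o$, we obtain the model of [4]:
$$
\mathbf A\theta^*=\omega^*+\operatorname{diag}(\mathbf C\theta^*)\,\xi .
$$
We write $\mathbf A^*$ for the matrix built from $x^*$ instead of $x$, so that $\mathbf A^*\theta^*=0$.

### 3.2 The linear program

The violation of the $p$th reprojection constraint is
$$
\rho_p(\theta)=\big(|\mathbf a_p^\top\theta|-\sigma\,\mathbf c_p^\top\theta\big)_+ .
$$
The estimator of [4] minimizes $\|\rho(\theta)\|_1$ subject to $\mathbf C\theta\ge1$. This constraint limits its robustness, because one can shrink the whole scene while holding back only the nearest point.

**Proposition 1** *Let $\sigma=0$, and suppose that the smallest depth is attained by a single camera–point pair $(i,j)$. If $\|o\|_1>\sqrt2\,d_j$, then no minimizer of $\|\rho(\theta)\|_1$ subject to $\mathbf C\theta\ge1$ equals $\theta^*$ up to translation and scale. In particular, the hypotheses of [4, Theorem 2] fail for every sparsity level $S\ge|O|$.*

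We therefore study
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\|\rho(\theta)\|_1 . \tag{1}
$$
This is still a single LP, and $\sigma$ is its only parameter.

### 3.3 A trimmed procedure

The second estimator also takes $\epsilon$ and $Z$ as inputs. Let $\Theta_Z=\{\theta\in\Theta:0\le\mathbf C\theta\le Z\}$.

**Step 1:** Let $\theta^0$ minimize $\|\rho(\theta)\|_2$ over $\Theta_Z$, and set $k=0$.

**Step 2:** Choose $T_k\in\mathcal T_\epsilon$ maximizing $\|\rho_{T}(\theta^k)\|_2$.

**Step 3:** Let $\theta^{k+1}$ minimize $\|\rho_{T_k^c}(\theta)\|_2$ over $\Theta_Z$. Increase $k$ and return to Step 2.

Steps 1 and 3 are convex quadratic programs. Step 2 is a maximum-weight bipartite $b$-matching problem. Each step can thus be carried out in polynomial time.

## 4 Accuracy of estimation

Let $\mathcal G$ be the set of nonzero vectors that either belong to the linear space $\Theta-\Theta$ or are supported on a single node. Define
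$$
\lambda=\min_{g\in\mathcal G}\frac{\|\mathbf Ag\|_2}{\|g\|_d},\qquad
\lambda_*=\min_{g\in\mathcal G}\frac{\|\mathbf A^*g\|_2}{\|g\|_d}.
$$
Both are at most 1, as one sees by taking the trace at a single node. Let $\gamma$ be the second largest singular value of the $m\times n$ matrix $(N_{ij}/\sqrt{d_id_j})$, where $N_{ij}\in\{0,2\}$ counts the measurements joining $i$ and $j$. The numbers $\lambda$ and $\gamma$ are obtained from the data by singular value decompositions.

**Assumption A:** $\lambda>0$, $\ \epsilon\le c_0\lambda^4$, $\ \sigma\le c_0\lambda^3$ and $\gamma\le c_0\lambda^3$.

The fast rates also require the noise to reach the ends of its range.

**Assumption B:** The $\xi_p$ are independent, $\sigma>0$, and for some $\kappa>0$ and all $t\in(0,1]$,
$$
\mathbf P\big(\xi_p\ge(1-t)\sigma\big)\ge\kappa t,\qquad \mathbf P\big(\xi_p\le-(1-t)\sigma\big)\ge\kappa t .
$$

The uniform noise of [4] satisfies this with $\kappa=1/2$. The noise need not be centered or identically distributed.

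### 4.1 Upper bounds

**Theorem 1** *There are constants $c_0,C>0$, absolute in (i) and depending only on $\kappa$ in (ii), with the following properties.*

*(i) If Assumption A holds and $O\in\mathcal T_\epsilon$, every solution of (1) satisfies*
$$
\|\hat\theta-\theta^*\|_d\le10\,\lambda^{-1}\sigma Z\sqrt N .
$$
*In particular, $\hat\theta=\theta^*$ when $\sigma=0$.*

*(ii) Let Assumption B hold and let $\tau>0$. With probability at least $1-e^{-\tau}$, simultaneously for all choices of outliers such that Assumption A holds and $O\in\mathcal T_\epsilon$, every solution of (1) satisfies*
$$
\|\hat\theta-\theta^*\|_d^2\le\frac{C\sigma^2Z^2}{\lambda^{10}}\Big(\sum_v\frac{(1+s_v)^2}{d_v}+\tau\Big). \tag{2}
$$

The noise term of [4, Theorem 3] is a multiple of $\sigma(\|\mathbf C\hat\theta\|_2+\|\mathbf C\theta^*\|_2)$, which in our units is at least $\sigma\sqrt N$. Part (i) gives this order for a constant fraction of outliers. Part (ii) goes further, since the sum in (2) is at most $2N(\epsilon+1/d_{\min})^2$. For fixed $\lambda$ and $Z$, the RMS error bound drops from $\sigma$ to $\sigma(\epsilon+1/d_{\min})$.

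*Remark 1 (The outlier vector)* Put $\hat\omega_p=\operatorname{sgn}(\mathbf a_p^\top\hat\theta)\rho_p(\hat\theta)$. Then
$$
\|\hat\omega-\omega^*\|_2\le3\|\hat\theta-\theta^*\|_d+2\sigma Z\sqrt{|O|},
$$
so Theorem 1 controls the full parameter $(\theta^*,\omega^*)$ considered in [4].

The condition on $\gamma$ asks the visibility graph to be a good expander. The trimmed procedure needs no such condition. It also handles outlier vectors that are only approximately sparse, through the quantity
$$
\mu=Z\min_{T\in\mathcal T_\epsilon}\|o_{T^c}\|_2 .
$$

**Theorem 2** *Suppose that $\lambda_*>0$ and $\epsilon\le\lambda_*^2/256$.*

*(i) For every $\xi$, every $o$ and every $k\ge0$,*
$$
\|\theta^k-\theta^*\|_d\le\frac8{\lambda_*}\Big(\mu+(\sigma+2^{-k})Z\sqrt N\Big).
$$

*(ii) Let Assumption B hold and let $\tau>0$. With probability at least $1-e^{-\tau}$, for all choices of outliers with $O\in\mathcal T_\epsilon$ and all $k\ge\log_2(N/\sigma)$,*
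$$
\|\theta^k-\theta^*\|_d^2\le\frac{C\sigma^2Z^2}{\lambda_*^{6}}\big(\epsilon^2N+\Gamma+\tau\big),
$$
*where $C$ depends only on $\kappa$.*

### 4.2 A lower bound

The next result holds for every visibility graph and is local around a given scene.

**Theorem 3** *Let the $\xi_p$ be independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1/4$, and let $0\le\epsilon\le1$. Let $\bar\theta\in\Theta$ have depths in $[z_0,Z/2]$, where $z_0>0$, and satisfy $|x_p(\bar\theta)|\le1/2$ for all $p$. For every estimator $\tilde\theta$ there exist*

- *a configuration $\theta^*\in\Theta$ with depths in $[z_0/2,Z]$ and $\max_p|x_p(\theta^*)-x_p(\bar\theta)|\le\sigma/8$, and*
- *a randomized choice of outliers with $O\in\mathcal T_\epsilon$,*

*such that, with probability at least $1/4$,*
$$
\|\tilde\theta-\theta^*\|_d^2\ge c\,\sigma^2z_0^2\,(1+\epsilon d_{\min})^2\,\Gamma ,
$$
*where $c>0$ is an absolute constant.*

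Regard $\lambda$, $z_0$ and $Z$ as constants. Without outliers, the upper and lower bounds then match for every degree sequence. With outliers, they match whenever $\bar d=O(d_{\min})$, because $\Gamma\ge2N/\bar d^{\,2}$ by the Cauchy–Schwarz inequality. In that case the minimax RMS error is of order
$$
\sigma\big(\epsilon+1/d_{\min}\big). \tag{3}
$$

### 4.3 Discussion on assumptions

Theorem 1 is stated in terms of observed quantities. The only prior information it uses, besides the noise model, is the bound $\epsilon$ on the local proportion of outliers. The spectral hypothesis of Theorem 2 can be verified as well.

**Proposition 2** *If $O\in\mathcal T_\epsilon$, then $|\lambda-\lambda_*|\le2\sigma+3\sqrt\epsilon$. In particular, the hypothesis of Theorem 2 holds if $\lambda>2\sigma+19\sqrt\epsilon$.*

We next show that these conditions hold for large scenes with sparse visibility.

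**Proposition 3** *Let $\mathcal X_1,\mathcal X_2\subset\mathbb R^3$ be disjoint compact sets. Fix three compact subsets of each, such that no plane meets four of these six subsets. Suppose that, before normalization, the cameras lie in $\mathcal X_1$ and the points in $\mathcal X_2$, and that each of the six subsets contains at least a fraction $\nu>0$ of the nodes of its kind. Suppose also that every point is in the field of view of every camera.*

*Let each camera–point pair be observed independently with probability $q$. There are $\lambda_0,C>0$, depending only on the sets and on $\nu$, such that the following holds. If $q\min(m,n)\ge C\log(m+n)$, then with probability at least $1-1/(m+n)$ the normalized depths lie in $[1/C,C]$ and*
$$
\lambda_*\ge\lambda_0,\qquad \bar d\le8\,d_{\min},\qquad \gamma\le C\sqrt{\frac{\log(m+n)}{q\min(m,n)}} .
$$

In this setting, suppose that $\sigma$ and $\epsilon$ are below a constant and that the expected degrees exceed a large multiple of $\log(m+n)$. Then Assumption A holds by Proposition 2, and the single LP (1) attains the minimax rate (3) without knowing $\epsilon$.

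## 5 Relation to previous work

The closest work is [4], from which we take the model and the cost function. Its hypotheses and ours are not nested. However, the former exclude the situation of Proposition 1, while ours allow a number of gross outliers proportional to $N$.

Sharper conditions for $L_1$ regression with a fixed design were later given in [1, 6]. A guarantee that holds for all sets of $S$ outliers forces $S<d_{\min}/2$ in our problem. Nearly optimal rates for $L_1$-penalized estimators are known for Gaussian designs [5]. Here the design is sparse and is itself altered by the noise and the outliers.

Hand, Lee and Voroninski [8] considered the same bipartite problem with a bound on the corruption at each node. They proved exact recovery for Gaussian positions in sufficiently high dimension, and studied noise numerically. For camera locations alone in $\mathbb R^3$, exact recovery is proved in [7, 12, 13]. These results concern noiseless inliers. In their random models, the degree is at least of order $\sqrt m$ and the tolerated fraction of outliers tends to zero. We know of no earlier minimax rate for this problem with both noise and outliers.

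The local corruption model and the use of a linear normalization come from [7, 8]. The proof of Proposition 3 uses the rigidity of 4-cycles, as in [8]; see [15] for the role of parallel rigidity. The tendency of lower bounds on distances to deform a solution is discussed in [12] for a related program.

It is well known that uniform noise permits an error inversely proportional to the sample size [16, 17, 23]. This was shown for the triangulation of one point from known cameras, without outliers, in [19]. Related results with corruption exist for quantized random projections [3, 9]. Our Lemma 2 starts from the same observation as these works: the informative measurements are those whose noise is close to $\pm\sigma$. It applies to a fixed sparse design with $3(m+n)$ unknowns and arbitrary degrees, and it loses no logarithm.

The procedure of Section 3.3 alternates trimming and refitting as in [2, 18], with row and column budgets as in robust principal component analysis [22]. Theorem 3 combines Assouad's method [21] with a coupling.

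## 6 Conclusion

One linear program estimates cameras and scene points at the rate $\sigma(\epsilon+1/d_{\min})$, under a condition that can be checked on the data. This rate is optimal when the average and minimum degrees are comparable.

The results have limits. We have not optimized the constants or the powers of $\lambda$. Nodes of degree below $1/\epsilon$ must be free of outliers. The fast rate requires $\sigma$ to be the actual noise level; for a loose upper bound, only parts (i) of Theorems 1 and 2 apply. The best rate for the cameras alone, when tracks are short and some are wholly corrupted, is not addressed here.

## 7 Proofs

We start with two lemmas. Given $\theta$, we write
$$
g=\theta-\theta^*,\qquad f_v=|g_v|,\qquad D_p=f_i+f_j\ \text{ for }p=(i,j,\ell),\qquad h=\mathbf A^*g .
$$
Let $\rho^0_p$ be the violation computed from the uncorrupted value $x_p^*+\xi_p$. Thus $\rho_p^0=\rho_p$ for $p\notin O$.

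**Lemma 1**

*(a) We have $|\mathbf c_p^\top g|\le D_p$, $|h_p|\le\sqrt2D_p$ and $\|D\|_2\le\sqrt2\|g\|_d$. For $T\in\mathcal T_\epsilon$, we have $\|D_T\|_2\le\sqrt{2\epsilon}\,\|g\|_d$.*

*(b) Both $\rho_p$ and $\rho_p^0$ are 2-Lipschitz functions of $\theta_j-\theta_i$. Moreover,*
$$
\rho^0_p(\theta)\le2D_p,\qquad \rho_p(\theta^*)\le2\,\mathbf c_p^\top\theta^*,\qquad |\rho_p(\theta)-\rho_p^0(\theta)|\le|o_p|\,|\mathbf c_p^\top\theta| .
$$

*(c) If $z\ge\max(\mathbf c_p^\top\theta,0)$, then $\rho_p^0(\theta)\ge(|h_p+z\xi_p|-\sigma z)_+\ge|h_p|-2\sigma z$.*

*Proof* Part (a) follows from the definitions and $D_p^2\le2(f_i^2+f_j^2)$.

Each violation is the maximum of zero and two linear forms in $\theta_j-\theta_i$, of norm at most $\sqrt{1+(1+\sigma)^2}<2$. Together with $\rho_p^0(\theta^*)=0$ and $|x_p-x_p^*|\le2$, this gives (b).

For (c), write
$$
\rho_p^0(\theta)=\max\big\{0,\ h_p-(\sigma-\xi_p)\mathbf c_p^\top\theta,\ -h_p-(\sigma+\xi_p)\mathbf c_p^\top\theta\big\}.
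$$
For fixed $h_p$, this expression is nonincreasing in the depth. ∎

The next lemma shows that an error much smaller than $\sigma$ already violates many constraints.

**Lemma 2** *Let Assumption B hold, and let $\alpha\in(0,1]$ and $\tau>0$. With probability at least $1-e^{-\tau}$, the following holds for all $g\in(\mathbb R^3)^V$, $z>0$ and $\eta\in[0,1]$. With $h=\mathbf A^*g$, $b=\sigma z$ and $\phi_p=(|h_p+z\xi_p|-b)_+$,*
$$
\|h\|_2^2\le\alpha\|g\|_d^2+C_1\sum_p\big(\phi_p^2+b\,\phi_p\mathbf 1\{\phi_p\ge\eta b\}\big)+C_1b^2\big(\eta^2N+\alpha^{-2}\Gamma+\tau\big),
$$
*where $C_1$ depends only on $\kappa$.*

*Proof* Replacing $g$ by $g/b$, we may take $b=1$. Then $\phi_p=(|h_p+U_p|-1)_+$ with $U_p=\xi_p/\sigma$. Put $\beta=\kappa\alpha/11520$. Below, $t$ ranges over $1,\frac12,\frac14,\dots$

*The event.* Let $V_t=\{v:\beta td_v\ge1\}$, and let $E_t$ be the set of measurements with both endpoints in $V_t$. For $k\in(\mathbb Z^3)^{V_t}$, extended by zero, put $y^k=(t/5)\mathbf A^*k$ and
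$$
J_t(k)=\{p\in E_t:|y^k_p|\ge3t\},\qquad Q_t(k)=\#\{p\in J_t(k):\operatorname{sgn}(y^k_p)U_p\ge1-t\}.
$$
The set $J_t(k)$ is deterministic. By Assumption B,
$$
\mathbf Ee^{-Q_t(k)}\le\big(1-(1-e^{-1})\kappa t\big)^{|J_t(k)|}\le e^{-\kappa t|J_t(k)|/2}.
$$
Define
$$
W_t=\sum_k\exp\Big(\frac{\kappa t}2|J_t(k)|-Q_t(k)-\beta t\sum_{v\in V_t}d_v\|k_v\|_1\Big),\qquad \Xi=\sum_t t\log W_t .
$$
For small $t$, the set $V_t$ is empty and $W_t=1$. For $a\ge1$ we have $(\sum_{l\in\mathbb Z}e^{-a|l|})^3\le\exp(10e^{-a})$. Hence
$$
\log\mathbf EW_t\le10\sum_{v\in V_t}e^{-\beta td_v}.
$$
Since $\sum_t t/2=1$, Hölder's inequality gives
$$
\log\mathbf Ee^{\Xi/2}\le5\sum_v\ \sum_{t:\,\beta td_v\ge1}te^{-\beta td_v}\le\frac{5\Gamma}\beta .
$$
The last step uses that $ae^{-a}$ decreases on $[1,\infty)$ and that $\sum_{l\ge0}2^le^{-2^l}<1$. By Markov's inequality, with probability at least $1-e^{-\tau}$,
$$
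\Xi\le10\Gamma/\beta+2\tau . \tag{4}
$$
We work on this event, which does not depend on $g$, $z$ or $\eta$.

*One scale.* Given $g$ and $t$, obtain $k_v$, for $v\in V_t$, by rounding the coordinates of $5g_v/t$ toward zero. Then
$$
\|k_v\|_1\le\frac{9|g_v|}t\,\mathbf 1\{t\le5|g_v|\},\qquad |h_p-y_p^k|\le\frac{2\sqrt6}5\,t<t\quad(p\in E_t).
$$
So every $p\in E_t$ with $|h_p|\ge4t$ lies in $J_t(k)$, and every $p$ counted by $Q_t(k)$ has $\phi_p\ge t$. As $W_t$ is at least its $k$th term,
$$
\frac{\kappa t}2\#\{p\in E_t:|h_p|\ge4t\}\le\#\{p:\phi_p\ge t\}+9\beta\sum_vd_v|g_v|\mathbf 1\{t\le5|g_v|\}+\log W_t .
$$

*Summing the scales.* Multiply by $2t/\kappa$ and sum over $t\ge\eta$. We use $\sum_{t\le a}t\le2a$, and $W_t\ge1$, which follows from the term $k=0$. The measurements outside $E_t$ contribute at most
$$
\sum_tt^2(N-|E_t|)\le\sum_vd_v\sum_{t<1/(\beta d_v)}t^2\le2\Gamma/\beta^2 .
$$
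We obtain
$$
\sum_{t\ge\eta}t^2\#\{p:|h_p|\ge4t\}\le\frac2\kappa\Big(2\sum_p\phi_p\mathbf 1\{\phi_p\ge\eta\}+90\beta\|g\|_d^2+\Xi\Big)+\frac{2\Gamma}{\beta^2}. \tag{5}
$$

If $|h_p|\ge4$, then $|h_p|\le2\phi_p$. If $0<|h_p|<4$, there is a $t$ with $4t\le|h_p|<8t$, and either $t\ge\eta$ or $|h_p|<8\eta$. Therefore
$$
\|h\|_2^2\le4\|\phi\|_2^2+64\eta^2N+64\sum_{t\ge\eta}t^2\#\{p:|h_p|\ge4t\}.
$$
The lemma follows from (4) and (5), because $64\cdot180\,\beta/\kappa=\alpha$. ∎

*Proof of Proposition 2* We have $|((\mathbf A-\mathbf A^*)g)_p|\le|x_p-x_p^*|D_p$. The factor $|x_p-x_p^*|$ is at most $\sigma$ off $O$ and at most 2 on $O$. By Lemma 1(a),
$$
\|(\mathbf A-\mathbf A^*)g\|_2\le(\sqrt2\sigma+2\sqrt{2\epsilon})\|g\|_d
$$
for all $g$, which implies the claim. ∎

*Proof of Theorem 1* For small $c_0$, Proposition 2 gives $\lambda_*\ge\lambda/2$. Hence
$$
\epsilon\le16c_0\lambda_*^4,\qquad \sigma\le8c_0\lambda_*^3,\qquad\gamma\le8c_0\lambda_*^3 . \tag{6}
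$$
Take $\theta=\hat\theta$ in the notation above. Put $r=\|g\|_d$ and $\rho^0=\rho^0(\hat\theta)$, and let
$$
\Omega=\Big(\sum_vs_v^2/d_v\Big)^{1/2}\le\epsilon\sqrt{2N}.
$$

*Step 1: removing the constraint.* Let $\Lambda=\|\rho(\hat\theta)\|_1/N$. The cost is nonnegative, positively homogeneous and translation invariant. Consequently,
$$
\|\rho(\theta')\|_1\ge\Lambda\sum_p\mathbf c_p^\top\theta'\quad\text{for all }\theta'\in(\mathbb R^3)^V, \tag{7}
$$
with equality at $\hat\theta$. We claim that $\Lambda\le24\epsilon$.

The second largest eigenvalue of the random walk on the visibility graph is $\gamma\le1/2$. Apply its variational characterization to an indicator function. This shows that a set of nodes of total degree $a\le N$ is joined to its complement by at least $(1-\gamma)a(1-a/(2N))\ge a/4$ measurements. Integrating over level sets gives
$$
\sum_vd_v|u_v-\bar u|\le4\sum_p|u_i-u_j|
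$$
for every $u\in\mathbb R^V$ with degree-weighted median $\bar u$.

Apply this to the three coordinates of $\theta^*$, and use $|\theta_j^*-\theta_i^*|\le\sqrt3\,\mathbf c_p^\top\theta^*$. We get a point $\theta_0\in\mathbb R^3$ with $\sum_vd_v|\theta_v^*-\theta_0|\le12N$. Therefore
$$
N\Lambda\le\|\rho(\theta^*)\|_1\le2\sum_{p\in O}|\theta_j^*-\theta_i^*|\le2\epsilon\sum_vd_v|\theta_v^*-\theta_0|\le24\epsilon N .
$$

*Step 2: an inequality at each node.* Fix $v$. For $p\ni v$, let $u(p)$ be the other endpoint of $p$, and put $(Pf)_v=d_v^{-1}\sum_{p\ni v}f_{u(p)}$.

Let $\theta'$ be obtained from $\hat\theta$ by moving node $v$ to $\theta_v^*$. For inliers $p\ni v$ we have $\rho_p(\theta')\le2f_{u(p)}$. For outliers $p\ni v$ we have $\rho_p(\theta')\le\rho_p(\hat\theta)+2f_v$. The total depth changes by at most $d_vf_v$. Thus (7) gives
$$
\frac1{d_v}\sum_{p\ni v,\ p\notin O}\rho_p^0\le2(Pf)_v+26\epsilon f_v . \tag{8}
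$$

For a lower bound, let $g^{(v)}$ equal $g$ at $v$ and zero elsewhere, and put $h^{(v)}=\mathbf A^*g^{(v)}$. We have $\|h^{(v)}\|_2^2\ge\lambda_*^2d_vf_v^2$ and $\|h^{(v)}\|_\infty\le\sqrt2f_v$. Hence $\|h^{(v)}\|_1\ge\lambda_*^2d_vf_v/\sqrt2$. Lemma 1(c), with $z=Z+D_p$, gives for $p\ni v$
$$
\rho_p^0\ge|h^{(v)}_p|-\sqrt2f_{u(p)}-2\sigma(Z+f_v+f_{u(p)}).
$$
Summing over the inliers at $v$ and comparing with (8), we find
$$
\big(\lambda_*^2/\sqrt2-28\epsilon-2\sigma\big)f_v\le5(Pf)_v+2\sigma Z .
$$
By (6), for small $c_0$ this yields
$$
f_v\le10\lambda_*^{-2}\big((Pf)_v+\sigma Z\big). \tag{9}
$$

*Step 3: large errors carry little mass.* By the definition of $\gamma$, we can write $Pf=\bar f+w$ with $\|w\|_d\le\gamma r$. Here $\bar f_v$ is the degree-weighted mean of $f$ over the side of the graph opposite to $v$, so $\bar f_v\le r/\sqrt N$. Put
$$
H=20\lambda_*^{-2}\big(r/\sqrt N+\sigma Z\big),\qquad B=\{p:D_p>2H\}.
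$$
By (9), $D_p\le H+10\lambda_*^{-2}(|w_i|+|w_j|)$. On $B$ this implies $D_p\le20\lambda_*^{-2}(|w_i|+|w_j|)$, and so
$$
\|D_B\|_2\le30\gamma\lambda_*^{-2}r . \tag{10}
$$

*Step 4: proof of (i).* The inequality $\|\rho(\hat\theta)\|_1\le\|\rho(\theta^*)\|_1$ and Lemma 1(b) give $\|\rho^0_{O^c}\|_1\le2\|D_O\|_1$. Also $\|\rho^0_O\|_1\le2\|D_O\|_1$. Thus
$$
\|\rho^0\|_1\le4\sum_vs_vf_v\le4\Omega r . \tag{11}
$$
Off $B$ we have $\rho_p^0\le4H$. By (6), (10) and (11), for small $c_0$,
$$
\|\rho^0\|_2^2\le4\|D_B\|_2^2+16H\Omega r\le\frac{\lambda_*^2}{16}\big(r+\sigma Z\sqrt N\big)^2 .
$$
Since $g\in\Theta-\Theta$, Lemma 1(c) with $z=Z+D_p$ now gives
$$
\lambda_*r\le\|h\|_2\le\|\rho^0\|_2+2\sigma Z\sqrt N+2\sqrt2\sigma r\le\frac{\lambda_*}2r+\frac94\sigma Z\sqrt N .
$$
Hence $r\le5\sigma Z\sqrt N/\lambda_*$, which proves (i). It also follows that
$$
H\le120\lambda_*^{-3}\sigma Z\le Z/2 . \tag{12}
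$$

*Step 5: proof of (ii).* The number $\lambda_*$ is deterministic. If it is zero, the hypotheses cannot hold and there is nothing to prove. Otherwise apply Lemma 2 with $\alpha=\lambda_*^2/2$, $z=2Z$ and $\eta=0$. The event of that lemma depends only on $\xi$. Note that $b=2\sigma Z\le H/10$.

For $p\notin B$, (12) gives $\mathbf c_p^\top\hat\theta\le Z+2H\le2Z$. So $\phi_p\le\rho_p^0\le4H$ by Lemma 1(c), and $\phi_p^2+b\phi_p\le5H\rho_p^0$.

For $p\in B$, we have $\phi_p\le|h_p|\le\sqrt2D_p$ and $b\le D_p/20$. So $\phi_p^2+b\phi_p\le3D_p^2$.

Inserting these bounds in Lemma 2 and using (10)–(12), we obtain
$$
\lambda_*^2r^2\le C\Big(\gamma^2\lambda_*^{-4}r^2+\lambda_*^{-3}\sigma Z\,\Omega\,r+\sigma^2Z^2(\lambda_*^{-4}\Gamma+\tau)\Big),
$$
where $C$ depends only on $\kappa$. By (6), the first term is absorbed by the left side when $c_0$ is small. Solving the quadratic inequality gives
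$$
r^2\le C'\sigma^2Z^2\big(\lambda_*^{-10}\Omega^2+\lambda_*^{-6}\Gamma+\lambda_*^{-2}\tau\big),
$$
which implies (2). ∎

*Proof of Remark 1* Off $O$ we have $|\hat\omega_p|\le2D_p$. On $O$ we have $|\hat\omega_p-\mathbf a_p^\top\hat\theta|\le\sigma(Z+D_p)$ and $|\mathbf a_p^\top\hat\theta-\omega_p^*|\le\sqrt2D_p+\sigma Z$. In both cases $|\hat\omega_p-\omega_p^*|\le2D_p+2\sigma Z\mathbf 1\{p\in O\}$, and Lemma 1(a) concludes. ∎

*Proof of Theorem 2* We first analyze the iteration under a growth condition. Suppose that, for some $K>0$ and $L\ge0$,
$$
K\sqrt\epsilon\le\tfrac1{16}\qquad\text{and}\qquad\|\theta-\theta^*\|_d\le K\|\rho^0(\theta)\|_2+L\quad\text{for all }\theta\in\Theta_Z . \tag{13}
$$
Let $F\in\mathcal T_\epsilon$ attain the minimum in the definition of $\mu$, and put $\mathcal R(\theta)=\min_{T\in\mathcal T_\epsilon}\|\rho_{T^c}(\theta)\|_2$.

Take $\theta\in\Theta_Z$ and a set $T$ attaining $\mathcal R(\theta)$. On $T\cup F\in\mathcal T_{2\epsilon}$ use $\rho_p^0\le2D_p$, and elsewhere use $\rho_p^0\le\rho_p+Z|o_p|$. This gives
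$$
\|\rho^0(\theta)\|_2\le\mathcal R(\theta)+\mu+4\sqrt\epsilon\,\|\theta-\theta^*\|_d .
$$
With (13), it follows that
$$
\|\theta-\theta^*\|_d\le\tfrac43\big(K\mathcal R(\theta)+K\mu+L\big). \tag{14}
$$

Now let $T=T_k$ and $r_k=\|\theta^k-\theta^*\|_d$. The maximality of $T$ implies $\|\rho_{F\setminus T}(\theta^k)\|_2\le\|\rho_{T\setminus F}(\theta^k)\|_2$. Since $\theta^*$ is feasible in Step 3 of the procedure, Lemma 1 gives
$$
\begin{aligned}
\mathcal R(\theta^{k+1})&\le\|\rho_{T^c}(\theta^*)\|_2\le\mu+\|\rho_{F\setminus T}(\theta^*)\|_2\\
&\le\mu+\|\rho_{T\setminus F}(\theta^k)\|_2+2\sqrt{2\epsilon}\,r_k\le2\mu+4\sqrt{2\epsilon}\,r_k .
\end{aligned}
$$
By (14), the right side is at most $2\mu+\frac12(\mathcal R(\theta^k)+\mu+L/K)$. Also $\mathcal R(\theta^0)\le\|\rho(\theta^*)\|_2\le2Z\sqrt N$. By induction,
$$
\mathcal R(\theta^k)\le2^{1-k}Z\sqrt N+5\mu+L/K .
$$
Applying (14) once more, we get
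$$
r_k\le3L+8K\big(\mu+2^{-k}Z\sqrt N\big). \tag{15}
$$

By Lemma 1(c) with $z=Z$, condition (13) holds with $K=1/\lambda_*$ and $L=2\sigma Z\sqrt N/\lambda_*$. This proves (i).

For (ii), we have $\mu=0$. Put
$$
\bar\epsilon=\epsilon+\sqrt{(\Gamma+\tau)/N},\qquad \eta=1024\,C_1\bar\epsilon/\lambda_*^2 .
$$
Cameras have degree at most $2n$ and points at most $2m$. Hence $\Gamma\ge\frac m{2n}+\frac n{2m}\ge1$, and $\bar\epsilon\sqrt N\ge1$. It suffices to show that $r_k\le C\lambda_*^{-3}\sigma Z\bar\epsilon\sqrt N$.

If $\eta>1$, this follows from (i). Otherwise apply Lemma 2 with this $\eta$, $\alpha=\lambda_*^2/2$ and $z=Z$. On $\Theta_Z$ we have $\phi_p\le\rho_p^0$. Moreover, $b\phi_p\mathbf 1\{\phi_p\ge\eta b\}\le\phi_p^2/\eta$. Thus
$$
\frac{\lambda_*^2}2\|\theta-\theta^*\|_d^2\le\frac{2C_1}\eta\|\rho^0(\theta)\|_2^2+C_1\sigma^2Z^2\big(\eta^2N+4\lambda_*^{-4}\Gamma+\tau\big).
$$
This gives (13) with $K=1/(16\sqrt{\bar\epsilon})\le\sqrt N$ and $L\le C\lambda_*^{-3}\sigma Z\bar\epsilon\sqrt N$. For $k\ge\log_2(N/\sigma)$, the last term of (15) is at most $8\sigma Z$, and the claim follows. ∎

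*Proof of Theorem 3* Let $V'$ be a side of the graph with $\sum_{v\in V'}1/d_v\ge\Gamma/2$. Put $s=\lfloor\epsilon d_{\min}\rfloor$ and, for $v\in V'$,
$$
q_v=\frac{s+1}{24d_v}\le\frac1{12},\qquad r_v=\frac{q_v\sigma z_0}2 .
$$

*The configurations.* The total depth is a linear function of $\theta_v\in\mathbb R^3$, so it is constant along some unit vector $w_v$. For $\zeta\in\{0,1\}^{V'}$, move each $v\in V'$ from $\bar\theta_v$ by $\zeta_vr_vw_v$, and then recenter. This defines $\theta^\zeta\in\Theta$, with depths in $[z_0/2,Z]$.

For $p\ni v\in V'$, the coordinate $x_p(\theta^\zeta)$ depends only on $\zeta_v$. Its two values differ by at most $3r_v/z_0=\frac32q_v\sigma\le\sigma/8$. Since $V'$ carries half of the total degree, recentering at most halves squared distances:
$$
\|\theta^\zeta-\theta^{\zeta'}\|_d^2\ge\frac12\sum_{v:\,\zeta_v\ne\zeta'_v}d_vr_v^2 . \tag{16}
$$

*The outliers.* For $p\ni v\in V'$, the two possible laws of the uncorrupted observation are at total variation distance at most $q_v$. Independently for each $p$, draw a maximal coupling $(x_p^{(0)},x_p^{(1)})$ of these laws. Let $\Delta=\{p:x_p^{(0)}\ne x_p^{(1)}\}$.

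Call a node $u$ *overloaded* if more than $\epsilon d_u$ of its measurements lie in $\Delta$. Let $\Delta'$ consist of the elements of $\Delta$ with no overloaded endpoint, so that $\Delta'\in\mathcal T_\epsilon$. Under $\theta^\zeta$, the uncorrupted observation is $x_p^{(\zeta_v)}$, and the adversary replaces it by $x_p^{(0)}$ for $p\in\Delta'$. The data then do not depend on $\zeta_v$ unless $v$ has a measurement in $\Delta\setminus\Delta'$.

Conditionally on $p\in\Delta$, an endpoint $u$ of $p$ is overloaded with probability at most $2^{-s}$. This is trivial if $s=0$. If $s\ge1$, every $q_v$ is at most $\epsilon/12$, and overloading requires $l=\lfloor\epsilon d_u\rfloor\ge\max(s,\epsilon d_u/2)$ further elements of $\Delta$ at $u$. The probability of this is at most
$$
\binom{d_u}l\Big(\frac\epsilon{12}\Big)^l\le\Big(\frac e6\Big)^l\le2^{-s}.
$$
So $v$ has a measurement in $\Delta\setminus\Delta'$ with probability at most $2d_vq_v2^{-s}\le1/12$.

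*The testing bound.* Draw $\zeta$ uniformly and independently of the couplings. Let $\theta^{\hat\zeta}$ be a configuration of the family nearest to $\tilde\theta$. By the preceding bound, $\mathbf P(\hat\zeta_v\ne\zeta_v)\ge11/24$ for every $v\in V'$. Hence
$$
Y=\frac{\sum_{v\in V'}d_vr_v^2\,\mathbf 1\{\hat\zeta_v\ne\zeta_v\}}{\sum_{v\in V'}d_vr_v^2}\in[0,1]
$$
has mean at least $11/24$, and so $\mathbf P(Y\ge1/4)\ge1/4$. The same inequality holds conditionally on some value of $\zeta$. When $Y\ge1/4$, (16) gives
$$
\|\tilde\theta-\theta^\zeta\|_d^2\ge\frac14\|\theta^{\hat\zeta}-\theta^\zeta\|_d^2\ge\frac1{32}\sum_{v\in V'}d_vr_v^2\ge\frac{\sigma^2z_0^2(s+1)^2\,\Gamma}{64\cdot48^2}.
$$
Finally, $s+1\ge(1+\epsilon d_{\min})/2$. ∎

*Proof of Proposition 1* Let $\theta'$ be the multiple of $\theta^*$ whose smallest depth is 1. Among the feasible translates of multiples of $\theta^*$, it has the least cost, and this cost is $\|\mathbf A\theta'\|_1\ge\|o\|_1$.

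Let $w$ equal $\mathbf R_i^\top\mathbf e_3$ at node $j$ and zero elsewhere. For small $t>0$, the vector $(1-t)\theta'+tw$ is feasible: its depth is 1 at $(i,j)$ and exceeds 1 elsewhere. Its cost is at most
$$
(1-t)\|\mathbf A\theta'\|_1+t\sqrt2\,d_j<\|\mathbf A\theta'\|_1 .
$$
This proves the first claim. The second follows because, for $S\ge|O|$, the conclusion of [4, Theorem 2] is exact recovery. ∎

*Proof of Proposition 3* In this proof, constants depend only on the sets and on $\nu$. Each depth is at least $1/\sqrt3$ times the corresponding camera–point distance, and these distances are bounded above and below. So the normalized depths lie in $[1/C,C]$, and $\|\theta^*\|_d\le C\sqrt N$.

For every pair $(i,j)$, observed or not, let $Q_{ij}(g)$ be the sum of the squares of the two corresponding entries of $\mathbf A^*g$. It is a quadratic form in $g_j-g_i$ whose kernel is the viewing direction and whose other eigenvalues lie in $[1,3]$. Put $Q=\sum_{i,j}Q_{ij}$.

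*Complete visibility.* Choose one node, called an anchor, in each of the six subsets. Suppose that $Q_{ij}(g)=0$ for the nine anchor pairs. Then $g_j-g_i=\beta_{ij}(\theta_j^*-\theta_i^*)$ for some scalars $\beta_{ij}$. Sum these relations, with alternating signs, around a 4-cycle. Its vertices are affinely independent, so the four scalars are equal. Hence, on the anchors, $g_v=b+\beta\theta_v^*$ for some $b\in\mathbb R^3$ and $\beta\in\mathbb R$.

The sum of the nine forms therefore has constant rank, and by compactness its least positive eigenvalue is bounded below. So for every $g$ there is a vector $u$, of the form $u_v=g_v-b-\beta\theta_v^*$, with
$$
\sum_{v\text{ anchor}}|u_v|^2\le C\sum_{i,j\text{ anchors}}Q_{ij}(g).
$$
Note that $Q_{ij}(u)=Q_{ij}(g)$ for all pairs. The three anchor points are not collinear, so their directions from any camera $i$ are not all parallel. By compactness again,
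$$
|u_i|^2\le C\sum_{j\text{ anchor}}\big(Q_{ij}(g)+|u_j|^2\big).
$$
The same holds with cameras and points exchanged. Sum these bounds and average over a uniform choice of the anchors. We find that, for some $u$ of the above form,
$$
n\sum_i|u_i|^2+m\sum_j|u_j|^2\le C\,Q(g). \tag{17}
$$
The same noncollinearity gives $Q(g)\ge cn|g_i|^2$ when $g$ is supported on a camera $i$. Likewise, $Q(g)\ge cm|g_j|^2$ when $g$ is supported on a point $j$.

*Sampling.* By (17), $Q_{ij}\le CQ/\min(m,n)$. We use the matrix Chernoff inequality [20, Theorem 1.1]: if independent positive semidefinite $M\times M$ matrices of norm at most $L$ have expected sum $qI$, then their sum is at least $qI/2$ with probability at least $1-Me^{-q/(8L)}$. Apply it modulo the kernel of $Q$, with the inner product defined by $Q$. With probability at least $1-(m+n)^{-2}$,
$$
\|\mathbf A^*g\|_2^2\ge\frac q2\,Q(g)\quad\text{for all }g .
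$$
By the scalar Chernoff inequality, with the same probability, all camera degrees lie in $[qn,4qn]$ and all point degrees lie in $[qm,4qm]$. This gives $\bar d\le8d_{\min}$ and the required lower bound on $\|\mathbf A^*g\|_2/\|g\|_d$ for $g$ supported on one node. With (17), it also gives $\|u\|_d\le C\|\mathbf A^*g\|_2$.

Now let $g\in\Theta-\Theta$. Its total depth is zero, so $|\beta|\le\sqrt{2/N}\,\|u\|_d$. It is also centered, so
$$
\|g\|_d\le\|u+\beta\theta^*\|_d\le C\|u\|_d .
$$
Hence $\lambda_*\ge\lambda_0$.

*Expansion.* Let $\mathbf M$ be the $m\times n$ indicator matrix of the observed pairs. The matrix Bernstein inequality [20, Theorem 1.6] gives
$$
\mathbf P\big(\|\mathbf M-\mathbf E\mathbf M\|\ge t\big)\le(m+n)\exp\Big(-\frac{t^2/2}{q\max(m,n)+t/3}\Big).
$$
Since $\mathbf E\mathbf M$ has rank one, the degree bounds imply $\gamma\le2\|\mathbf M-\mathbf E\mathbf M\|/(q\sqrt{mn})$. Taking $t=C\sqrt{q\max(m,n)\log(m+n)}$ and a union bound over the three events completes the proof. ∎
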